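\documentclass[preprint,pre,12pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}

\begin{document}
\title{Exact multifractal dimensions for the product of two Ruijsenaars-Schneider matrices with opposite couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the critical ensemble formed by the product of two independent Ruijsenaars-Schneider matrices with uniform random phases and couplings $g$ and $-g$. For every fixed $0<g<1$ we prove a closed formula for the scaling exponents of all finite ensemble-averaged eigenfunction moments, namely those of order $q>-1/2$. Up to $q=3/2$ the anomalous dimensions are $\Delta_q=[q(1-q)+a(1+a)]/2$, where $\pi a=\arcsin[(1-2g)^2\sin\pi q]$. Beyond this point $(q-1)D_q$ is constant. The spectrum is non-parabolic unless $g=1/2$, and at small $g$ it differs from the standard perturbative formula for strong multifractality. The proof represents eigenfunctions by polynomials whose zeros form a Pfaffian point process. It does not apply to a single Ruijsenaars-Schneider matrix.
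\end{abstract}

\maketitle

\section{Introduction}

At an Anderson transition, eigenfunctions occupy neither a bounded region nor a finite fraction of the sample. Their intensities fluctuate on all length scales, and a continuum of exponents is needed to describe them \cite{evers}. For an ensemble of $N\times N$ unitary matrices with normalized eigenfunctions $\Psi(\alpha)$, these multifractal dimensions $D_q$ are defined by
\begin{equation}
I_q=\frac1N\Big\langle\sum_{\alpha}\sum_{j}|\Psi_j(\alpha)|^{2q}\Big\rangle=N^{-(q-1)D_q+o(1)},
\label{Iq}
\end{equation}
where $\langle\ldots\rangle$ is the ensemble average. The simplest models with such behavior are critical random matrices, whose elements decay as $g/|j-k|$ \cite{levitov,prbm}. Besides Gaussian banded matrices, they include Lax matrices of integrable systems \cite{bgs}, among them the Ruijsenaars-Schneider (RS) ensemble
\begin{equation}
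M_{jk}(g)=\frac{e^{i\Phi_j}}{N}\,\frac{1-e^{2\pi i g}}{1-e^{2\pi i(j-k+g)/N}},\qquad 0\le j,k<N,
\label{RS}
\end{equation}
with independent phases $\Phi_j$ uniform on $[0,2\pi)$.

Analytical knowledge of $D_q$ in these models comes mainly from perturbation theory. Bogomolny and Giraud \cite{bg} found that the Lax ensembles share with banded matrices \cite{me} the leading terms
\begin{equation}
D_q\simeq Cg\,\frac{\Gamma(q-1/2)}{\Gamma(q)}\quad(q>1/2),\qquad\qquad D_q\simeq 1-C'q,
\label{pert}
\end{equation}
for strong and weak multifractality respectively. They treated $q<1/2$ in \cite{bg2}, and checked to first order the symmetry $q\leftrightarrow1-q$ of the anomalous dimensions $(q-1)(D_q-1)$ proposed in \cite{sym}. Some higher-order terms are known \cite{higher}. At intermediate coupling there are a conjectured relation between $D_1$ and the level compressibility \cite{entropy}, and heuristic formulas supported by numerics \cite{martin,heur}. Exact exponents have been found in other settings, such as Dirac fermions in a random gauge field, a few integer moments at the spin quantum Hall transition \cite{evers}, and the spectral measures of circular $\beta$-ensembles \cite{cn}. We do not know of an earlier closed formula that gives the whole spectrum of a critical matrix ensemble at all couplings.

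The purpose of this paper is to prove such a formula for the ensemble
\begin{equation}
U=M'(-g)\,M(g),
\label{U}
\end{equation}
where $M$ and $M'$ are independent matrices \eqref{RS} with phases $\Phi_j$ and $\Phi'_j$. It describes a rotor with random phases which receives sawtooth kicks of alternating sign. It is critical, since $\langle|U_{jk}|^2\rangle\simeq2\sin^2(\pi g)/[\pi(j-k)]^2$ for $1\ll|j-k|\ll N$. Its law is invariant under cyclic shifts of the sites and under multiplication by a phase. The law has period one in $g$, and $U$ is diagonal for integer $g$. We therefore fix $0<g<1$ and set
\begin{equation}
c=1-2g,\qquad a(q)=\frac1\pi\arcsin\big(c^2\sin\pi q\big),\qquad
\Delta_q=\frac{q(1-q)+a(q)\big(1+a(q)\big)}{2}.
\label{Delta}
\end{equation}

\medskip\noindent\textbf{Theorem.} \emph{For the ensemble \eqref{U} with fixed $0<g<1$,}
\begin{equation}
-\lim_{N\to\infty}\frac{\ln I_q}{\ln N}=
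\begin{cases}
q-1+\Delta_q,& -1/2<q\le3/2,\\[2pt]
\dfrac{1}{2\pi^2}\big(\arccos c^2\big)^2,& q\ge3/2.
\end{cases}
\label{main}
\end{equation}
\emph{For $q\le-1/2$ and $N\ge2$ the moment $I_q$ is infinite.}
\medskip

The symmetry $\Delta_q=\Delta_{1-q}$ thus holds at every coupling for $-1/2<q<3/2$. Since $\ln I_q$ is convex, \eqref{main} may be differentiated at $q=1$. The mean eigenfunction entropy is therefore $(D_1+o(1))\ln N$ with $D_1=2g(1-g)$. At $g=1/2$ one gets $D_q=1-q/2$ for $-1/2<q\le3/2$, which has the form of the approximate law $1-q/b$ observed for quantum interval-exchange maps \cite{martin}. For all other $g$ the spectrum is not parabolic.

As $g\to0$ the eigenfunctions become almost localized, and \eqref{main} gives
\begin{equation}
D_q\simeq\frac{2g}{\pi}\,\frac{(3-2q)\tan\pi q}{q-1}\quad\Big(\frac12<q<\frac32\Big),\qquad
D_q\simeq\frac{4g}{\pi^2(q-1)}\quad\Big(q\ge\frac32\Big).
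\label{smallg}
\end{equation}
This does not have the form \eqref{pert}, although at first order in $g$ the matrix $U$ is a random diagonal matrix plus off-diagonal elements of mean modulus $4g/(\pi|j-k|)$. The two-level calculation of \cite{bg}, which expands in $g$ at fixed $N$, would predict $D_1\simeq8g/\pi$ instead of $2g$. The first formula in \eqref{pert} is therefore not a consequence of the critical decay alone. This does not contradict its use for the ensembles studied in \cite{bg}.

In Section~\ref{law} we find the distribution of an eigenfunction at finite $N$. In Section~\ref{pfaff} we write moments of unnormalized eigenfunctions as Pfaffians. Only upper bounds on these Pfaffians are proved directly, and Section~\ref{expo} turns them into exact exponents by the maximum principle. The normalization is restored in Section~\ref{norm}. Two analytic lemmas are proved in the Appendices. Constants may depend on $g$ and on the exponents, and $\asymp$ means equality up to such constants.

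\section{Distribution of eigenfunctions}\label{law}

Put $n=N-1$ and $\omega=e^{2\pi i/N}$, so that $M_{jk}(g)=e^{i\Phi_j}N^{-1}\sum_{l=0}^n\omega^{l(j-k+g)}$. Write a vector as $\Psi_j=A(\omega^j)$, where $A$ is a polynomial of degree at most $n$. Let $B$ be the polynomial of degree at most $n$ with $B(\omega^{j+g})=(M(g)\Psi)_j$. The equation $U\Psi=\lambda\Psi$ then becomes
\begin{equation}
B(\omega^{j+g})=e^{i\Phi_j}A(\omega^{j+g}),\qquad B(\omega^j)=\lambda e^{-i\Phi'_j}A(\omega^j).
\label{interp}
\end{equation}
This is a rational interpolation problem with random data. We map the circle to the real line by $e^{i\theta}\mapsto\tan(\theta/2)$. The images of $\omega^j$ and $\omega^{j+g}$ are called even and odd nodes, and $\cX$ is the set of all $2n+2$ nodes. Site $0$ is the node $0$. If $\infty$ is a node, formulas are understood as limits.

The phase $\Phi'_0$ is a unitary perturbation of rank one. Hence, for $|w|<1$, the smoothed local density of states has the form \cite{simon}
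\begin{equation}
\varrho(w)=\sum_\alpha|\Psi_0(\alpha)|^2\frac{1-|w|^2}{|\lambda_\alpha-w|^2}=\frac{1-|F(w)|^2}{|e^{i\Phi'_0}-F(w)|^2},
\label{poisson}
\end{equation}
where $|F|<1$ and $F$ does not depend on $\Phi'_0$. Its average over $\Phi'_0$ is one, so the averaged spectral measure of a site is uniform. Choosing an eigenfunction with weight $|\Psi_0|^2$ is therefore equivalent to choosing $\lambda$ uniformly, independently of the other phases, and imposing \eqref{interp} at all nodes except $0$. For all but finitely many $\lambda$, the solutions of this reduced problem form one complex line.

On the real line, $A$ and $B$ multiplied by $(1-ix)^n$ are polynomials $\tilde A,\tilde B$ in $x$. The equations are invariant under exchange of the two polynomials combined with conjugation of their coefficients. So we may take $\tilde B$ to be the conjugate of $\tilde A$. The equations then say that the $2n+1$ angles $\arg\tilde A(y)$, $y\in\cX\setminus0$, are independent and uniform modulo $\pi$.

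Outside a null set of data, $\tilde A$ is a real multiple of $e^{i\vartheta}\prod_{k=1}^n(x-\zeta_k)$ with non-real $\zeta_k$ and $0\le\vartheta<\pi$. Indeed, a lower degree or a real zero would allow $2n$ of the angles to be described by $2n-1$ parameters. The Jacobian from $(\vartheta,\zeta)$ to the angles is a Cauchy determinant,
\[
2^{-n}\Big|\det\Big[1,\frac1{\zeta_k-y},\frac1{\bar\zeta_k-y}\Big]\Big|
=2^{-n}\,\frac{V(\cX\setminus0)\,V(\zeta,\bar\zeta)}{\prod_k\prod_{y\ne0}|\zeta_k-y|^2},
\]
where $V$ is the modulus of the Vandermonde determinant. Conjugating a zero does not change $|\Psi_j|$, so we move all zeros to the upper half-plane $\mathbb H$. Their law is the case $x=0$ of
\begin{equation}
d\bP_x=\frac{V(\cX\setminus x)}{n!\,\pi^{2n}}\,\frac{V(\zeta,\bar\zeta)}{\prod_k\prod_{y\in\cX\setminus x}|\zeta_k-y|^2}\prod_kd^2\zeta_k .
\label{Px}
\end{equation}
The calculation holds for any $2n+1$ real points. Hence $\bP_x$ is a probability measure for every node $x$, and it is covariant under real M\"obius maps. Pfaffian processes with the same Vandermonde factor describe the roots of random polynomials of bounded Mahler measure \cite{sy}.

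Let $[\zeta,x]=|\zeta-x|/\sqrt{(1+|\zeta|^2)(1+|x|^2)}$ be the chordal distance, and set
\begin{equation}
Y_x=\frac{\prod_k[\zeta_k,x]^2}{\prod_{y\in\cX\setminus x}[y,x]},\qquad d\bQ=\frac{d\bP_x}{Y_x}.
\end{equation}
By \eqref{Px}, the measure $\bQ$ does not depend on $x$. Rotations and reflections of the circle act transitively on the nodes, so the denominator of $Y_x$ does not depend on $x$ either. Thus $Y_x$ is proportional to $|A|^2$, a trigonometric polynomial of degree less than $N$, and the two averages
\begin{equation}
\bar Y=\frac1N\sum_{x\ \mathrm{even}}Y_x=\frac1N\sum_{x\ \mathrm{odd}}Y_x
\label{Ybar}
\end{equation}
coincide. The normalized intensity is $|\Psi_0|^2=Y_0/(N\bar Y)$.

The mean number of atoms of the spectral measure of site $0$ is $\int(N\bar Y/Y_0)\,d\bP_0=N\int\bar Y\,d\bQ=N$. So almost surely the spectrum is simple and no component of an eigenfunction vanishes. Using invariance under shifts we obtain the exact formula
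\begin{equation}
J_q:=N^{q-1}I_q=\int Y_0^{\,q}\,\bar Y^{1-q}\,d\bQ .
\label{Jq}
\end{equation}
When one zero $\zeta$ approaches $0$, the integrand behaves as $|\zeta|^{2q-2}\im\zeta$. This proves the divergence for $q\le-1/2$. The main task is to show that $J_q=N^{-\Delta_q+o(1)}$ for $-1/2<q<3/2$.

\section{Pfaffian representation}\label{pfaff}

Define $\ell=\ln N+O(1)$ by $e^{-\ell}=\min_{x\in\cX\setminus0}|x|$, and put
\[
\psi_r(\zeta)=\frac{r^2+|\zeta|^2}{1+|\zeta|^2},\qquad H_r=\prod_k\psi_r(\zeta_k)\prod_{y\in\cX\setminus0}\psi_r(y)^{-1/2}.
\]
Then $H_0=Y_0$, and for $e^{-\ell}\le r\le1$ the variable $H_r$ is a version of $Y_0$ smoothed on the scale $r$. For a set $\cD$ of $t\le2$ nonzero nodes we study
\begin{equation}
Z=\int Y_0^{\,q}\,H_r^{\,\sigma}\prod_{x\in\cD}Y_x\;d\bQ
\end{equation}
in the seven cases of Table~\ref{cases}. When $\sigma=0$ we take $r=1$ and write $Z=Z(q,\cD)$.

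The exponent $q$ may be complex, in a fixed strip $|\im q|<y_0$ with $c^2\cosh\pi y_0<1$. In this strip $a(q)$ and $\Delta_q$ are holomorphic. The sine maps vertical lines to confocal hyperbolas, which gives
\begin{equation}
0\le\re a(p)<\min(\re p,\,1-\re p)\qquad\text{for }0<\re p<1.
\label{abound}
\end{equation}

\begin{table}[ht]
\begin{tabular}{c|c|c|c|c|c}
\hline\hline
\ case\ \ & $\re q$ & $\ t\ $ & $\sigma$ & $z$ & $R$\\ \hline
1&$\ (-1/2,0)\ $&1&0&$\asymp1$&$\ e^{-\ell}\ $\\
2&$(-1/2,0)$&2&0&--&$e^{-\ell}$\\
3&$(0,1)$&0&0&$\asymp1$&--\\
4&$(0,1)$&1&0&--&--\\
5&$(0,1)$&2&0&--&1\\
6&$(1,2)$&0&$\ 0\le\sigma<2-\re q\ $&$\ \asymp1/N\ $&--\\
7&$(1,2)$&1&$-1$&$\asymp1/N$&$r$\\ \hline\hline
\end{tabular}
\caption{The cases needed, with the auxiliary node $z\notin\cD\cup\{0\}$ and the radius $R$ used in \eqref{basis}. A dash means that $z$ or $R$ is absent. In case 7, $\cD=\{x\}$ with $[0,x]\asymp r$.}
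\label{cases}
\end{table}

Introduce the weight $\phi=\psi_0^q\psi_r^\sigma(1+|\zeta|^2)^{1-t}$ and, on real rational functions, the skew form
\begin{equation}
(f,f')_\phi=\frac2{\pi^2}\int_{\mathbb H}\phi(\zeta)\,\im\big[f(\zeta)f'(\bar\zeta)\big]\,d^2\zeta .
\end{equation}
Taking $\arg(\zeta-x)$ and $\arg(\zeta-y)$ as integration variables shows that
\begin{equation}
\Big(\frac1{\zeta-x},\frac1{\zeta-y}\Big)_1=\sgn(y-x).
\label{sgn}
\end{equation}
With $Q(\zeta)=\prod_{y\in\cX\setminus\cD}(\zeta-y)$, de Bruijn's integration formula \cite{debruijn} gives
\begin{equation}
Z=\pm\frac{V(\cX\setminus\cD)}{V(\cD)}\prod_{y\in\cX\setminus0}\phi(y)^{-1/2}\;
\Pf\Big[\big(\zeta^i/Q,\ \zeta^j/Q\big)_\phi\Big]_{0\le i,j<2n}.
\label{deb}
\end{equation}

We change to a basis in which each function is concentrated on one length scale. Let $\Pi(\zeta)=\zeta(\zeta-z)$, or $\Pi(\zeta)=\zeta$ if $z$ is absent. For each node $x\notin\cD\cup\{0,z\}$ take
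\begin{equation}
v_x(\zeta)=\phi(x)^{-1/2}\,\frac{\Pi(x)}{\Pi(\zeta)\,(\zeta-x)}.
\label{basis}
\end{equation}
If $R$ is present, multiply $v_x$ by $\zeta/x$ when $|x|\ge R$, and add the function $v_*=1/(\nu\Pi)$. Here $\nu=\phi(R)^{1/2}/(R+|z|)$, or $\nu=\phi(R)^{1/2}$ if $z$ is absent. The multiplication by $\zeta/x$ only adds a multiple of $v_*$ to $v_x$. In each case we get $2n$ functions, spanning the same space as those in \eqref{deb}. Let $\cA$ be the matrix of the skew form in this basis. Partial fractions give
\begin{equation}
Z=\pm\frac{z\,\nu}{V(\cD)}\prod_{y\in\cD\cup\{z\}}\phi(y)^{-1/2}\;\Pf\cA,
\label{ZA}
\end{equation}
where factors that refer to an absent $z$ or $R$ are omitted.

To describe $\cA$ we need some terminology. The \emph{height} of $x$ is $s=\min(\ln|x|,0)$. The \emph{break points} are $-\ell$, $\ln r$, $0$, and the heights of $z$ and of the points of $\cD$. They divide $[-\ell,0]$ into \emph{zones}. Each zone carries two arcs $x=\pm e^s$, parametrized by $s$. The set $|x|\ge1$ is cut at $\infty$ and at $z$ into \emph{outer arcs}, parametrized by $-1/x$. The function $v_*$ is an \emph{isolated index}, of height $\ln R$.

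The entries of $\cA$ are values of a kernel defined at all points of the arcs. We call a kernel $E$ \emph{$\delta$-localized} if it is continuously differentiable on each product of arcs and
\begin{equation}
|\partial^i\partial'^jE|\le C\sum_{u}e^{-\delta|s-u|-\delta|s'-u|},\qquad i,j\in\{0,1\}.
\label{loc}
\end{equation}
Here $u$ runs over the break points, $s,s'$ are the heights of the two arguments, and $\partial,\partial'$ are weak derivatives in the arc parameters.

In a zone, $\phi^{1/2}$ behaves as a power of $|\zeta|$, with exponent $q$ or $q+\sigma$. Let $p$ be this exponent reduced modulo one, so that $0<\re p<1$, and define
\begin{equation}
\cA_p(x,y)=|xy|^{1-p}\Big(\frac1{\zeta-x},\frac1{\zeta-y}\Big)_{|\zeta|^{2p-2}}.
\label{Ap}
\end{equation}
Let $\eta\le1/2$ be the least of the numbers $\re p$ and $1-\re p$ over all zones. The following two lemmas hold uniformly in $r$ and $\cD$.

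\medskip\noindent\textbf{Lemma 1.} \emph{Let $0<\delta<\eta$. After changing the sign of $v_x$ on some arcs, $\cA$ is a $\delta$-localized kernel plus a block diagonal one. The blocks are $\cA_p$ on each zone, $\sgn(y-x)$ on each outer arc, and $0$ on the isolated index. For arguments in different blocks, only the break points between $s$ and $s'$ (inclusive) are needed in \eqref{loc}. In cases 3--5, for arguments in the same zone, only $u=0$ is needed.}

\medskip\noindent\textbf{Lemma 2.} \emph{Let $\cB$ be the matrix of values at the nodes of a localized kernel plus a direct sum of a bounded number of blocks. Each block is $0$ on an isolated index placed at a break point, or $\sgn(y-x)$ on an outer arc, or $e^{\gamma(s-s')}\cA_p$ on a zone $I$, with fixed $|\gamma|\le\re a(p)$. A zone or an arc may occur several times. Then}
\begin{equation}
\ln|\det\cB|\le\sum_{\text{zone blocks}}|I|\,h(p)+o(\ell),\qquad
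h(p)=\re\big[a(p)(1-a(p))-p(1-p)\big].
\label{szego}
\end{equation}

\section{Moments of unnormalized eigenfunctions}\label{expo}

\subsection{Upper bounds}

Let $W(\cD)=\prod_{x\in\cD}[0,x]^{-\re q}$, divided by $[x,y]$ when $\cD=\{x,y\}$. The modulus of the prefactor in \eqref{ZA} is of order $N^{-\re q}W(\cD)$ in cases 1 and 2, $W(\cD)$ in cases 3--5, $N^{\re q-1}r^{-\sigma}$ in case 6, and $N^{\re q-1}$ in case 7. We apply the lemmas to $\det\cA=(\Pf\cA)^2$ and use $a(q\pm1)=-a(q)$. This gives
\begin{align}
|Z(q,\cD)|&\le N^{-\re\Delta_q+o(1)}\,W(\cD)&&\text{in cases 1, 2},\label{U1}\\
|Z(q,\cD)|&\le N^{-\re\Delta_q+\re a(q)+o(1)}\,W(\cD)&&\text{in cases 3--5},\label{U2}\\
|Z|&\le N^{-\re\Delta_q+o(1)}\,r^{\re(\Delta_{q+\sigma}-\Delta_q)}&&\text{in case 6},\label{U3}\\
|Z|&\le N^{-\re\Delta_q+o(1)}&&\text{in case 7}.\label{U4}
\end{align}

The bound \eqref{U2} is too large by a factor $N^{\re a}$. We recover this factor by estimating two Pfaffians together. Let $s_0$ be the lowest height in $\cD$, with $s_0=0$ if $\cD$ is empty, and put $\gamma=\re a(q)$. We claim that for $0<\re q<1$
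\begin{equation}
|Z(q,\cD)\,Z(q+1,\emptyset)|\le N^{-\re(\Delta_q+\Delta_{q+1})+o(1)}\,e^{-\gamma s_0}\,W(\cD).
\label{prod}
\end{equation}

Let $\cA'$ be the kernel of case 4, evaluated at all $2n+1$ nonzero nodes. De Bruijn's formula for $Z(q+1,\emptyset)=\int Y_0^q\,d\bP_0$ involves those combinations of the $v_x$ that have no pole at $0$. So this moment is, up to sign, the Pfaffian of $\cA'$ bordered by the vector $\psi_0(x)^{-q/2}$. We write this vector as $e^{q\ell}b_x$. Both $b_x$ and its derivative are $O(e^{-(s+\ell)\re q})$.

Consider $\cA\oplus\cA'$ bordered by $(0,b)$, with basis vectors $e_x$ and $e'_x$. In the lowest zone, $s<s_0$, pass to $e^\pm_x=(e_x\pm ie'_x)/\sqrt2$. The $(+,+)$ and $(-,-)$ blocks become $(\cA-\cA')/2$, and the mixed blocks become $(\cA+\cA')/2$. The Pfaffian is linear in the border. We split the border into its parts on the $e^+_x$, on the $e^-_x$, and on the remaining indices, and estimate the three terms separately.

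For the part on the $e_x^-$, multiply $e_x^\pm$ by $e^{\pm\gamma(s_0-s)}$. This does not change the Pfaffian. Choose $\gamma<\delta<\eta$, which is possible by \eqref{abound}. By the last two assertions of Lemma 1, all remainder terms that involve the lowest zone decay at rate $\delta$ away from $s_0$. After the rescaling they are still $(\delta-\gamma)$-localized. Exchanging the columns $+$ and $-$ leaves the two diagonal blocks $e^{\mp\gamma(s-s')}\cA_q$ in this zone. The border has become $e^{-\gamma(s_0+\ell)}$ times a vector localized at $-\ell$.

The part on the $e^+_x$ is treated with the opposite rescaling. The third part needs no rescaling, since it is already $e^{-\gamma(s_0+\ell)}$ times a vector localized at $s_0$. By Lemma 2, each of the three Pfaffians is at most $e^{-\gamma(s_0+\ell)+\ell h(q)+o(\ell)}$. Finally,
\[
q+a(1-a)-q(1-q)-a=q^2-a^2=-\Delta_q-\Delta_{q+1},
\]
which proves \eqref{prod}.

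\subsection{The first derivative}

We need one exact calculation. Let $x$ be an odd node with $[0,x]\ge1/2$. We show that
\begin{equation}
\int\ln\frac{Y_0}{Y_x}\,d\bP_0=2\Delta'_0\,\ell+O(1),\qquad
\Delta'_0=\frac{d\Delta_q}{dq}\Big|_{q=0}=1-2g(1-g).
\label{slope}
\end{equation}
Send $x$ to $\infty$ by the M\"obius map $y\mapsto y/(1-y/x)$, and let $y_1<\dots<y_{2n}$ be the images of the other nonzero nodes. Each half-line contains an even number of them. The ratio $Y_0/Y_x=d\bP_0/d\bP_x$ becomes $\prod_k|\zeta_k|^2/\prod_j|y_j|$. For $|\beta|<1/2$ its moment of order $\beta$ is $\Pf[\cA_{1+\beta}(y_j,y_k)]$, with the kernel still defined by \eqref{Ap}. At $\beta=0$ the matrix is $\sgn(k-j)$, all of whose principal Pfaffians of even order equal one. So the left side of \eqref{slope} is
\[
\sum_{j<k}(-1)^{j+k+1}\dot\cA(y_j,y_k),
\]
where the dot denotes the derivative in $\beta$ at $0$.

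For $y<y'$, the entry $\dot\cA(y,y')$ is the mean of $\ln(|\zeta|^2/|yy'|)$ when the phases $w=(\zeta-y)/(\bar\zeta-y)$ and $w'=(\zeta-y')/(\bar\zeta-y')$ are independent and uniform. Solving for $\bar\zeta$ gives $(w'-w)\bar\zeta=(y-y')-yw+y'w'$. The modulus of one coefficient on the right is the sum of the other two moduli. Jensen's formula therefore yields
\[
\dot\cA(y,y')=\ln\frac{\max(|y|,|y'|,|y-y'|)^2}{|yy'|}.
\]
With $s=\ln|y|$, this equals $|s-s'|$ for nodes on the same half-line and $2\ln[2\cosh((s-s')/2)]$ otherwise.

On each half-line, join the first node to the second, the third to the fourth, and so on, counting from $0$. Let $E_\pm$ be the unions of the resulting intervals of $s$. The alternating sum equals
\[
|E_+|+|E_-|-\frac12\int_{E_+}\int_{E_-}\frac{ds\,ds'}{\cosh^2((s-s')/2)}.
\]
The sets $E_+$ and $E_-$ fill $[-\ell+O(1),\ell+O(1)]$ with densities $1-g$ and $g$, and with mesh $O(e^{|s|-\ell})$. This gives \eqref{slope}.

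Jensen's inequality and \eqref{U1}, with $q\uparrow0$, give $\int\ln Y_0\,d\bP_x\ge-\Delta_0'\ell-o(\ell)$. A reflection of the circle exchanges $0$ and $x$, so the same bound holds for $\int\ln Y_x\,d\bP_0$. Adding \eqref{slope} and using Jensen's inequality again, we obtain
\begin{equation}
Z(1+\beta,\emptyset)=\int Y_0^{\,\beta}\,d\bP_0\ge N^{\beta\Delta'_0-o(1)},\qquad0<\beta<1.
\label{jensen}
\end{equation}

\subsection{Lower bounds}

We use the compactness theorem for subharmonic functions \cite{hormander}. Let $u_N$ be subharmonic on a connected open set and locally uniformly bounded above. Either $u_N\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along this subsequence $\limsup u_N\le u$ everywhere, with equality almost everywhere.

We apply it to
\[
u_N(q)=\ell^{-1}\ln|Z(q,\cD)|+\re\Delta_q .
\]
The required upper bound holds because $|Z(q,\cD)|\le Z(\re q,\cD)$, and the right side is log-convex and obeys \eqref{U1}--\eqref{U3}.

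First take $\cD=\emptyset$ on the rectangle $1<\re q<2$. The bound \eqref{jensen} excludes convergence to $-\infty$. Every limit $u$ satisfies $u\le0$ by \eqref{U3}, and $u(1+\beta)\ge\beta\Delta'_0+\Delta_{1+\beta}=O(\beta^2)$. If $u$ were not identically zero, Hopf's boundary lemma would give $u(1+\beta)\le-C\beta$ for some $C>0$ and all small $\beta$. Hence $u_N\to0$ in $L^1_{\rm loc}$.

This implies convergence at each real $q$. Otherwise $u_N(q)\le-\varepsilon$ along a subsequence. Log-convexity and the upper bound would then give $u_N\le-\varepsilon/2$ on a fixed real neighborhood of $q$, and so $u_N\le-\varepsilon/4$ on a complex one. Therefore
\begin{equation}
Z(q,\emptyset)=N^{-\Delta_q+o(1)},\qquad1<q<2.
\label{L1}
\end{equation}
Dividing \eqref{prod} by this, we get the sharp form of \eqref{U2},
\begin{equation}
Z(q,\cD)\le N^{-\Delta_q+o(1)}\,e^{-a(q)s_0}\,W(\cD),\qquad0<q<1.
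\label{U5}
\end{equation}

Next take $\cD=\{x\}$, for any sequence of nodes with $[0,x]\ge1/2$, on the rectangle $-1/2<\re q<1$. Now $u_N(0)=0$, since $\bP_x$ is a probability measure. Every limit satisfies $u\le0$ almost everywhere. For $\re q<0$ this is \eqref{U1}. For $\re q>0$ it follows from \eqref{prod} and the $L^1_{\rm loc}$ convergence just proved. Since $u(0)\ge0$, the maximum principle gives $u\equiv0$. As before we conclude that
\begin{equation}
Z(q,\{x\})=N^{-\Delta_q+o(1)},\qquad-1/2<q<1,\quad\text{uniformly for }[0,x]\ge1/2.
\label{L2}
\end{equation}

\section{Multifractal dimensions}\label{norm}

It remains to control the factor $\bar Y^{1-q}$ in \eqref{Jq}. The cases $q=0$ and $q=1$ are trivial.

\emph{The range $0<q<1$.} By \eqref{abound}, $q+a(q)<1$. Summing \eqref{U5} over odd nodes, we find that
\begin{equation}
\int Y_0^q\,d\bQ,\qquad\int Y_0^q\,\bar Y\,d\bQ,\qquad\int Y_0^q\,\bar Y\,d\bP_x
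\label{three}
\end{equation}
are all at most $N^{-\Delta_q+o(1)}$, where $x$ is any even node with $[0,x]\ge1/2$. H\"older's inequality between the first two gives $J_q\le N^{-\Delta_q+o(1)}$. In the other direction, Jensen's inequality gives
\[
J_q=\frac1N\sum_{x\ \mathrm{even}}\int Y_0^q\,\bar Y^{-q}\,d\bP_x
\ge\frac1N\sum_{\substack{x\ \mathrm{even}\\ [0,x]\ge1/2}}\frac{Z(q,\{x\})^{1+q}}{\big(\int Y_0^q\,\bar Y\,d\bP_x\big)^q}.
\]
By \eqref{L2}, this is at least $N^{-\Delta_q-o(1)}$.

\emph{Lower bound for $1<q<3/2$.} By \eqref{L1} it suffices to show that, for each $\varepsilon>0$, the event $\bar Y\le N^\varepsilon$ has probability tending to one under $Y_0^q\,d\bQ/Z(q,\emptyset)$. Group the odd nodes into $O(\ell)$ dyadic shells $[0,x]\asymp r$, each containing $O(Nr)$ nodes. Then
\[
\bar Y=\sum_r(rH_r)\,X_r,\qquad X_r=\frac1{Nr}\sum_{x\text{ in shell }r}\frac{Y_x}{H_r}.
\]
By \eqref{U4} and \eqref{L1}, $X_r$ has mean at most $N^{o(1)}$. The function $q+\Delta_q$ is concave on $(1,2)$ by \eqref{L1}, and symmetric about $3/2$ by \eqref{Delta}. It is thus nondecreasing up to $3/2$. For $0<\sigma<3/2-q$, the bound \eqref{U3} then shows that $(rH_r)^\sigma$ has mean at most
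\[
N^{o(1)}\,r^{\sigma+\Delta_{q+\sigma}-\Delta_q}\le N^{o(1)}.
\]
Markov's inequality and a union bound over the shells give $J_q\ge N^{-\Delta_q-o(1)}$.

\emph{Upper bound for $-1/2<q<0$.} By \eqref{U1}, $\int Y_0^q\bar Y\,d\bQ\le N^{-\Delta_q+o(1)}$. For $\bar Y^2$ we multiply the two expressions in \eqref{Ybar}. The terms without the node $0$ obey the same bound, since the sum of $1/[x,y]$ over even $x$ and odd $y$ is $O(N^2\ell)$. The other terms sum to $N^{-1}\int Y_0^{q+1}\bar Y\,d\bQ$. This is smaller, by \eqref{three} and $\Delta_q<0<\Delta_{q+1}$. As $1<1-q<2$, H\"older's inequality gives $J_q\le N^{-\Delta_q+o(1)}$.

\emph{Completion of these two ranges.} Since $\Delta_q=\Delta_{1-q}$, the two missing bounds both follow from
\begin{equation}
J_{1-q}\le N^{o(1)}J_q,\qquad-1/2<q<0.
\label{dual}
\end{equation}
To prove this we use the fact that the Poisson kernel \eqref{poisson} has equal moments of orders $q$ and $1-q$. This is the mechanism behind the symmetry relation of \cite{fs,sym}. Take $|w|=1-1/N$ with a uniform argument. Keeping only the diagonal terms in $\varrho^{1-q}$ and integrating over $\arg w$ gives
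\[
J_{1-q}\le C\langle\varrho^{1-q}\rangle=C\langle\varrho^q\rangle .
\]

To bound $\langle\varrho^q\rangle$ we exclude large spectral gaps, combining the rank-one argument of \cite{cgk} with size-bias concentration \cite{ab}. Let $\mathcal N$ be the number of eigenvalues in an arc of length $L$. It equals $\sum_j\mu_j$, where $\mu_j$ is the mass of the arc in the spectral measure of site $j$. When $\Phi_j'$ alone varies, $\mathcal N$ takes at most two consecutive values. Call the larger one $\mathcal N_j$. The average of $\mu_j$ over $\Phi'_j$ is $L/2\pi$, so for $\tau\ge0$
\[
\langle\mathcal Ne^{-\tau\mathcal N}\rangle\ge\sum_j\langle\mu_je^{-\tau\mathcal N_j}\rangle
=\frac L{2\pi}\sum_j\langle e^{-\tau\mathcal N_j}\rangle\ge\frac{NL}{2\pi}\,e^{-\tau}\langle e^{-\tau\mathcal N}\rangle .
\]
Integration in $\tau$ shows that the arc is empty with probability at most $e^{-NL/2\pi}$.

Hence, outside an event whose probability is smaller than any power of $1/N$, every $w$ has an eigenvalue $\lambda_\alpha$ within distance $O(\ell^2/N)$. Then $\varrho(w)\ge C^{-1}\ell^{-4}N|\Psi_0(\alpha)|^2$, and each $\alpha$ is used for a set of $\arg w$ of length $O(\ell^2/N)$. On the exceptional event we use $\varrho\ge1/(2N)$. This gives $\langle\varrho^q\rangle\le C\ell^4J_q+o(1)$. Since $J_q\ge1$, the inequality \eqref{dual} follows.

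\emph{The range $q\ge3/2$.} The functions $\ln I_q/\ln N$ are convex and nonincreasing in $q$. For $q<3/2$ they converge to $-(q-1+\Delta_q)$, whose derivative vanishes at $3/2$. So for all $q\ge3/2$ they converge to the value at $3/2$. Since $\frac12+\Delta_{3/2}=\frac12(a(3/2)+\frac12)^2=(\arccos c^2)^2/2\pi^2$, the Theorem is proved.

\section{Conclusion}

For the critical ensemble \eqref{U} with $0<g<1$, the exponents of all finite mean moments are given by the elementary formula \eqref{main}. In particular,
\[
D_1=2g(1-g),\qquad D_2=\frac{1}{2\pi^2}\big[\arccos\big((1-2g)^2\big)\big]^2 .
\]
The family connects almost localized eigenfunctions, at small $g$, to a spectrum at $g=1/2$ that is parabolic up to its termination point $q=3/2$. The symmetry $q\leftrightarrow1-q$ holds throughout, while the usual perturbative form for strong multifractality fails. The relation $\sin\pi a=c^2\sin\pi q$ resembles the one for the spectrum of a free boson with a periodic boundary potential \cite{pt}. We have not used this analogy.

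The proof relies on the uniform distribution of the phases and on the couplings being opposite. Together these lead to the product form \eqref{Px}. The single RS matrix and the Calogero-Moser ensembles of \cite{bg} are not covered. Neither are the exponents of typical moments, which can differ from those of mean moments.

\appendix

\section{Proof of Lemma 1}

\emph{Size of the basis functions.} Use a smooth partition of unity to split $\mathbb H$ into half-annuli $|\zeta|\asymp e^u$, $u=-1,-2,\ldots$, and one outer cell containing $\infty$, to which we give the label $u=0$. Rescale each half-annulus to unit size. The natural size of $v_x$ in a cell is then $|\zeta|\,|\phi(\zeta)|^{1/2}|v_x(\zeta)|$. Explicitly,
\[
v_x=\phi(x)^{-1/2}\,\frac x\zeta\Big(\frac1{\zeta-x}-\frac1{\zeta-z}\Big),
\]
where the last fraction is omitted if $z$ is absent, and the factor $x/\zeta$ is omitted if $|x|\ge R$.

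In every case of Table~\ref{cases}, this size is bounded by a piecewise power of $|\zeta|$ equal to one at $u=s$. Its exponent is at least $\eta$ for $u<s$ and at most $-\eta$ for $u>s$. Within the zone of $x$ the two exponents are $\re p$ and $\re p-1$. So in cell $u$ the function $v_x$ is a holomorphic function plus, possibly, simple poles at $x$ and $z$, all of size $O(e^{-\eta|u-s|})$. The holomorphic part and the residues depend holomorphically on $s$, with the same bound.

In the outer cell we use the variable $-1/\zeta$, the weight $|\zeta|^{2t-2}\phi$, and the functions $\zeta^{3-t}v_x$. These have the same description. On each outer arc they depend holomorphically on $1/x$, up to and including $x=\infty$.

The bound also holds for $v_*$ with $s=\ln R$, except in cases 1 and 2 for $u<-\ell$. There $v_*$ has size $e^{(u+\ell)\re q}$. But it is only paired with functions $v_x$, which have size $e^{(u-s)(1+\re q)}$. Since $\re q>-1/2$, these cells contribute $O(e^{-\eta(s+\ell)})$ in total.

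\emph{Regularity.} An integral over $\mathbb H$ of a smooth compactly supported function times one real pole is smooth in the position of the pole, as a translation of $\zeta$ shows. So only two nearby poles $x,y$ need attention. Write $\phi=\varphi(\zeta\bar\zeta)$, with $\varphi$ holomorphic. Near the poles,
\[
\varphi(\zeta\bar\zeta)=\varphi(xy)+(\zeta-x)F_1+(\bar\zeta-y)F_2,
\]
with $F_1,F_2$ holomorphic in $\zeta,\bar\zeta,x,y$, and likewise with $\zeta$ and $\bar\zeta$ exchanged. Each of the last two terms cancels one pole. By \eqref{sgn}, the pairing of the two poles is therefore $\varphi(xy)\sgn(y-x)$ plus a smooth function.

Since $z$ is not interior to any arc, its pole gives terms that are smooth on each arc. The only singular term on a product of arcs is
\[
\frac{\varphi(xy)}{\sqrt{\varphi(x^2)\varphi(y^2)}}\,\sgn(y-x).
\]
Its coefficient is symmetric and equals one on the diagonal, so it differs from one at second order. After $\sgn(y-x)$ is subtracted, the derivatives in \eqref{loc} are bounded. All these estimates are uniform in the rescaled cells, and linear in the weight and in each of the two functions.

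\emph{Summation.} Cell $u$ contributes $O(e^{-\eta|u-s|-\eta|u-s'|})$. For arguments in different blocks the sum over cells is $O(e^{-\delta|s-s'|})$, and there is a break point between $s$ and $s'$. For arguments in the same outer arc the remainder is bounded, as required.

Now let both arguments lie in one zone. The cells outside the zone contribute, both to $\cA$ and to $\cA_p$, terms that are localized at its ends. Inside the zone, $\phi$ and $\Pi$ are pure powers up to relative errors $O(e^{-|u-u_0|})$, where $u_0$ runs over the break points. The normalizing factors have similar errors with $u$ replaced by $s$ or $s'$. For pure powers the integrand is that of $\cA_p$, up to a possible factor $\sgn(xy)$. Since $2\delta<1$,
\[
\sum_ue^{-|u-u_0|}\,e^{-\eta|u-s|-\eta|u-s'|}\le Ce^{-\delta|s-u_0|-\delta|s'-u_0|},
\]
and the errors from the normalizing factors obey the same bound. In cases 3--5 the power laws hold on the whole range $u<0$, so only $u_0=0$ occurs. This proves the lemma.

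\section{Proof of Lemma 2}

Conjugate $\cB$ by $e^{\gamma_0s}$ with a small $\gamma_0$. This preserves localization and lets us assume that $0<|\gamma|<\min(\re p,1-\re p)$ in every zone block. We let $\gamma_0\to0$ at the end. We also change the sign of the rows belonging to the arcs $x=-e^s$, so that the singular part is $\sgn(s'-s)$ on both arcs of a zone.

\emph{The symbol.} On a zone, $\cA_p$ is a $2\times2$ matrix function of $s-s'$. Put $\zeta=e^{u+i\vartheta}$, $\vartheta_-=\vartheta$ and $\vartheta_+=\vartheta-\pi$, where the subscript is the sign of the arc. We use
\[
\int_0^\infty\frac{y^{\alpha-1}\,dy}{1+ye^{-i\vartheta}}=\frac{\pi e^{i\alpha\vartheta}}{\sin\pi\alpha}.
\]
With $\alpha=1-p+i\kappa$ and $\alpha'=1-p-i\kappa$, the Fourier transform $\int e^{i\kappa(s-s')}\cA_p\,ds$ has entries
\[
\frac2{\sin\pi\alpha\,\sin\pi\alpha'}\int_0^\pi\sin(\alpha\vartheta_\pm-\alpha'\vartheta_\pm)\,d\vartheta,
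\]
the two signs being those of the row and of the column. After the sign change of the second row this matrix is $2P(\kappa)/(i\kappa)$, where
\begin{equation}
P(\kappa)=\frac{\sinh\pi\kappa}{\sinh^2\pi\kappa+\sin^2\pi p}
\begin{pmatrix}\sinh\pi\kappa&-i\sin\pi p\\-i\sin\pi p&\sinh\pi\kappa\end{pmatrix}.
\end{equation}
The factor $e^{\gamma(s-s')}$ moves $\kappa$ to the line $\mathbb R-i\gamma$.

\emph{The triangular part.} On each arc of a zone let
\[
T=e^{\gamma(s-s')}\big[\sgn(s'-s)+\sgn\gamma\big].
\]
Its Fourier transform is $2/(i\kappa)$. Put $T=\sgn(y-x)+1$ on outer arcs and $T=1$ on isolated indices. Then $\cB=T+S+E$, where $E$ is localized and $S$ acts on each zone by convolution with a Schwartz function whose transform is $2(P-1)/(i\kappa)$. The matrix $T$ is triangular with diagonal entries $\pm1$. If the nodes $s_1<s_2<\dots$ of an arc are numbered consecutively, then $(T^{-1})_{jk}=(-1)^{j+k}T_{jk}$.

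Consider the form $\Omega(f_1,f_2)=\sum_{jk}f_1(s_j)(T^{-1})_{jk}f_2(s_k)$ on an arc $[s_-,s_+]$. We treat $\gamma>0$. The case $\gamma<0$ follows by transposition, and outer arcs by setting $\gamma=0$ in the formulas. Let $\epsilon(s)$ equal $1$ before the first node and change sign at each node. Put
\[
F_1=e^{\gamma s}f_1,\qquad F_2=e^{-\gamma s}f_2,\qquad G(s)=\epsilon(s_+)F_2(s_+)-\int_s^{s_+}\epsilon F_2'.
\]
Then $G(s_j)=(-1)^jF_2(s_j)+2\sum_{k>j}(-1)^kF_2(s_k)$, so that $2\Omega=\int F_1G\,d\epsilon$. Integrating by parts,
\begin{equation}
2\Omega(f_1,f_2)=\big[\epsilon F_1G\big]_{s_-}^{s_+}-\int F_1F_2'-\int\epsilon F_1'G .
\label{Omega}
\end{equation}
Give $H^1$ the norm $\|f\|^2=|f(s_+)|^2+\int(|f|^2+|f'|^2)$, for which point evaluations are uniformly bounded. The embedding of $H^1$ in $L^2$ has Hilbert-Schmidt norm $O(\sqrt\ell)$, and so has the Volterra kernel $e^{-\gamma(s'-s)}$. Thus $\Omega$ has Hilbert-Schmidt norm $O(\sqrt\ell)$ on $H^1$.

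The angular gaps between nodes alternate in the ratio $g:(1-g)$. Hence, for $\bar\epsilon$ equal to $c$ or $-c$, the function $\epsilon-\bar\epsilon$ has a primitive of size $O(e^{-\ell-s})$. Suppose that $f_1$ and $f_2$ vanish within distance $\sqrt\ell$ of the ends of the zone. One more integration by parts replaces $G$ by $\bar\epsilon F_2$ in \eqref{Omega}, and another replaces the remaining $\epsilon$ by $\bar\epsilon$. We obtain
\begin{equation}
\Omega(f_1,f_2)=-\frac{1-c^2}2\int f_1\,(\partial-\gamma)f_2+O\big(\ell e^{-\sqrt\ell}\big)\|f_1\|_{H^2}\|f_2\|_{H^2}.
\label{homog}
\end{equation}

\emph{Reduction to a convolution.} In each zone let $\chi$ be a smooth cutoff with bounded derivatives, equal to $0$ within distance $\sqrt\ell$ of the ends and to $1$ beyond distance $2\sqrt\ell$. Let $\Lambda=(1-\partial^2)^2$. Let $\iota_1$ be evaluation at the indices, acting on the direct sum of the spaces $H^1$ and of one coordinate for each isolated index. Let $\iota_2=\iota_1\chi\Lambda^{-1}$, acting on a direct sum of copies of $L^2(\mathbb R)$. Then
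\[
\cB=T+\iota_1K_1\iota_1^{\mathsf T}+\iota_2K_2\iota_2^{\mathsf T}.
\]
Here $K_2=\Lambda S\Lambda$ is a bounded convolution, and $K_1$ represents the kernel $E+S-\chi S\chi$, so it has Hilbert-Schmidt norm $O(\ell^{1/4})$. With $\Omega_{ij}=\iota_i^{\mathsf T}T^{-1}\iota_j$ we have
\[
|\det\cB|=\big|\det\big(1+[K_i\Omega_{ij}]_{i,j=1,2}\big)\big|.
\]

The map $\chi\Lambda^{-1}$ from $L^2$ to $H^2$ has Hilbert-Schmidt norm $O(\sqrt\ell)$. So the two blocks of the first row have trace norm $O(\ell^{3/4})$, and $K_2\Omega_{21}$ has trace norm $O(\ell)$. After conjugation by $\operatorname{diag}(\ell^{1/8},1)$, these three blocks all have trace norm $o(\ell)$. By \eqref{homog} the fourth block is
\[
-\tfrac12(1-c^2)\,\Lambda S\chi(\partial-\gamma)\chi\Lambda^{-1},
\]
up to $o(1)$ in trace norm.

For convolutions $C_1,C_2$ with bounded and rapidly decreasing kernels, and a multiplication operator $m$, the trace norm of $C_1mC_2$ is $O(\|m\|_{L^1})$. Moreover the commutators $[C_i,1_I]$ have bounded Hilbert-Schmidt norm. It follows that on each zone the fourth block is within $O(\sqrt\ell)$ in trace norm of $K_I=1_IK1_I$, where $K$ is the convolution with symbol $(1-c^2)(P-1)$.

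\emph{The Szeg\H{o} bound.} Let $\ln_\varepsilon x=\ln\max(x,\varepsilon)$, with $0<\varepsilon<1$. For a trace class operator $K'$ we have $\ln|\det(1+K')|\le\operatorname{tr}\ln_\varepsilon|1+K'|$. By Mirsky's inequality, the $\ell^1$ distance between the ordered singular values of two matrices is at most the trace norm of their difference \cite{bhatia}. So the right side is $\varepsilon^{-1}$-Lipschitz in trace norm, and we may replace our operator by the direct sum of the $K_I$ at a cost $o(\ell)$.

The rest is the classical argument for truncated convolutions \cite{kac}. The operator $X=K_I+K_I^*+K_I^*K_I$ has norm $O(1)$ and trace norm $O(\ell)$. By the commutator estimate, $\operatorname{tr}X^k$ equals $|I|/2\pi$ times the integral of the trace of the $k$th power of its symbol, up to $O(\sqrt\ell)$. We approximate $x^{-1}\ln_\varepsilon\sqrt{1+x}$ uniformly by polynomials, and then let $\varepsilon\to0$. This proves \eqref{szego} with $h(p)$ replaced by
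\begin{equation}
\int_{\mathbb R-i\gamma}\frac{d\kappa}{2\pi}\ln\big|\det\big(c^2+(1-c^2)P\big)\big|
=\int_{\mathbb R-i\gamma}\frac{d\kappa}{2\pi}\ln\Big|\frac{\sinh^2\pi\kappa+\sin^2\pi a(p)}{\sinh^2\pi\kappa+\sin^2\pi p}\Big| .
\label{int}
\end{equation}
Here we used that the eigenvalues of $P$ are $\sinh\pi\kappa/(\sinh\pi\kappa\pm i\sin\pi p)$.

The integral is continuous in $\gamma$, so we may let $\gamma_0\to0$. The ratio in \eqref{int} is even, tends to one at infinity, and has no zeros or poles in $|\im\kappa|<\re a(p)$. The contour can therefore be moved to the real axis. Finally,
\[
\int_{-\infty}^\infty\frac{d\kappa}{2\pi}\ln\Big(1+\frac{\sin^2\pi p}{\sinh^2\pi\kappa}\Big)=p(1-p),\qquad0<\re p<1,
\]
since both sides vanish as $p\to0$ and have derivative $1-2p$. Applying this to $p$ and to $a(p)$ shows that \eqref{int} equals $h(p)$. This proves the lemma.

\end{document}
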